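# Optimal Gaussian Graphical Model Testing for Time Series with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for the conditional independence graph of a time series are usually calibrated under a decay condition on its autocovariances. We show that this condition can be dropped at no cost in the detection rate. We construct a goodness-of-fit test whose size is at most $\alpha$ for every centered stationary Gaussian process, every sample size $n$, every dimension $p$ and every null graph. If the moving-average coefficients decay like $l^{-\beta}$ for some unknown $\beta>1/2$, the same test detects one edge missing from a sparse graph at strength $(\log p/n)^{\min(1/2,\,2\beta-1)}$, with a logarithmic correction at $\beta=3/4$. This rate is minimax even among tests that know $\beta$ and need only be valid under that decay. For $\beta<3/4$ it is smaller, by a power of $\log p$, than the width of any covariance confidence band valid for all such processes. The test clips the singular values of trajectory matrices and then selects a violated constraint in a stable way.

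## 1 Introduction

A test of a Gaussian graphical model for a time series must separate a missing edge from spurious correlation caused by temporal dependence. Existing theory does so by limiting the memory of the process in advance. Such a limit is hard to justify from one sample path. This paper asks whether it is needed, and how much power is lost without it.

For independent observations, graph testing is well developed. It includes neighborhood tests (Verzelen and Villers, 2009), edgewise multiple testing (Liu, 2013), and goodness-of-fit tests based on local inverses of the sample covariance (Le et al., 2023).

For long-memory series, most results concern estimation (Shu and Nan, 2019; Baek et al., 2023). The closest work is Zhai, Zhong and Wu (2026), which builds on Zhai, Kolar and Wu (2026). It calibrates a local-inverse statistic by the block bootstrap when the coefficients of a Gaussian linear process decay like $l^{-\beta}$ with $\beta>3/4$. It obtains asymptotically exact size and consistency against fixed alternatives, with $\log p=o(n^{1/5})$ at best. The ultra-long-memory range $1/2<\beta\le3/4$ is left open. For $\beta<3/4$ the Gaussian approximation fails, and the bound of Shu and Nan on the largest sample covariance error is $n^{1-2\beta}\log p$.

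Another literature asks for validity under unrestricted dependence. Many autocorrelation-robust tests for means and trends then have size one (Pötscher and Preinerstorfer, 2019). The shift test of Harris (2020) is valid for all stationary series, but its null hypothesis is independence of two entire processes. A graphical null constrains only the lag-zero covariance and leaves all lagged dependence free.

This paper makes three contributions.

1. We give a test with **finite-sample size control for every centered stationary Gaussian process** (Theorem 1). No condition is placed on memory, ergodicity, dimension, sparsity or conditioning.
2. For sparse null graphs, the test attains the **minimax detection rate for every $\beta>1/2$** without knowing $\beta$, and allows $\log p$ up to a small multiple of $n$ at bounded degree (Corollary 3 and Theorem 4).
3. **Confidence bands cannot achieve this rate.** For $\beta<3/4$, a band with the same validity must be wider than our detection threshold by a factor $(\log p)^{2-2\beta}$ (Theorem 4).

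Several ingredients are borrowed. Trajectory matrices come from singular spectrum analysis (Broomhead and King, 1986). Truncation is a standard route to sub-Gaussian deviations (Catoni, 2012). The selection rule is the exponential mechanism of McSherry and Talwar (2007), and the use of stability after selection follows Dwork et al. (2015) and Zrnic and Jordan (2023). The new step is to prove stability with respect to the unobserved frequency components of an arbitrary stationary process. We then show that a small-ball probability outweighs the effect of selection.

Section 2 constructs the test, Section 3 states its guarantees, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Methodology

Let $\{X_t\}$ be a centered stationary Gaussian process in $\mathbb R^p$, $p\ge2$, with positive definite covariance $\Sigma=\mathbb E[X_tX_t^\top]$. Write $\Omega=\Sigma^{-1}$, and let $E$ be its off-diagonal support. We observe $n$ consecutive values. After discarding one if necessary, let $n=2N-1$ and label the times by $|t|<N$. The $j$th observed series is $X_{\cdot j}$. For a given graph $E_0$ we test
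$$H_0:E\subseteq E_0,\qquad H_1:E\not\subseteq E_0.$$
Put $S_{0,j}=\{j\}\cup\{i:(i,j)\in E_0\}$ and $s_0=\max_j|S_{0,j}|$. The set $\mathcal J_0=\{(i,j):i\notin S_{0,j}\}$ is assumed nonempty. Throughout, $L=\lceil\log p\rceil$.

A strong narrow-band component has a random amplitude that does not average out over time. Among $p$ series, some amplitudes will be unusually large and will inflate the sample covariance. Others will be unusually small, so that part of $\Sigma$ leaves no trace in the data. Section 2.1 addresses the first problem and Section 2.3 the second.

### 2.1 Clipped Covariance

For a sequence $x=(x_t)_{|t|<N}$, define the trajectory matrix
$$H(x)=N^{-1}(x_{u-v})_{u,v=1}^N.$$
Let $a(x)=(a_1(x)\ge a_2(x)\ge\cdots)$ be its squared singular values, padded with zeros. Their sum is $\sum_t(N-|t|)N^{-2}x_t^2$, a weighted sample variance. For a level $\nu>0$, set
$$R_\nu(x)=\sum_k\min\{a_k(x),\nu\},\qquad 
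\tilde\Sigma^\nu_{ij}=R_\nu\Big(\frac{X_{\cdot i}+X_{\cdot j}}2\Big)-R_\nu\Big(\frac{X_{\cdot i}-X_{\cdot j}}2\Big).\tag{1}$$

The level is chosen from the data. For a nonnegative sequence $a$, arranged in decreasing order, define
$$\tau(a)=\max_{k\le L}\Big(\frac kL\Big)^2a_k\ \vee\ \Big(\frac1L\sum_{k>L}a_k^2\Big)^{1/2}.$$
Let $\hat\nu$ be the smallest integer power of two that is at least $\max_j\tau(a(X_{\cdot j}))$. Write $\tilde\Sigma=\tilde\Sigma^{\hat\nu}$.

### 2.2 Local Discrepancy

For $(i,j)\in\mathcal J_0$ let $V_{ij}=S_{0,j}\cup\{i\}$. For a $p\times p$ matrix $G$ define
$$d_{ij}(G)=\min\Big\{\max_{k\in V_{ij}\setminus\{j\}}|(Gu)_k|:\ \operatorname{supp}(u)\subseteq S_{0,j},\ |u|_1=1\Big\},$$
and put $d(G)=\max_{\mathcal J_0}d_{ij}(G)$. The quantity $d_{ij}(G)$ is the entrywise distance to singularity (Poljak and Rohn, 1993) of a square submatrix that is singular under $H_0$. For the empty graph, $d_{ij}(G)=|G_{ij}|$.

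### 2.3 Selection and Correction

One violated constraint is enough to reject $H_0$, so we need not bound the error of every entry of $\tilde\Sigma$. We weight the pairs by
$$\pi^\nu_{ij}=\frac{\exp\{d_{ij}(\tilde\Sigma^\nu)/\nu\}}{\sum_{(i',j')\in\mathcal J_0}\exp\{d_{i'j'}(\tilde\Sigma^\nu)/\nu\}}.\tag{2}$$
Each pair is then charged for the strong components of its own series. Put
$$w(u)=\exp\Big\{\frac{\log(16u)}{\sqrt{\log\log(16u)}}\Big\},\qquad \hat h_v=\sum_{k\le L}w(L/k)\,a_k(X_{\cdot v}).$$
The function $w$ increases on $[1,\infty)$ more slowly than any power. For a constant $K$, define
$$\hat D_{ij}=d_{ij}(\tilde\Sigma)-K\Big(L\hat\nu+\max_{v\in V_{ij}}\hat h_v\Big).\tag{3}$$
The statistic $\hat T_n$ is a weighted median. It is the largest $u$ such that the pairs with $\hat D_{ij}\ge u$ have total $\pi^{\hat\nu}$-weight at least $1/2$.

**Algorithm 1 (Test procedure for the clipped statistic).**

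1. Compute the singular values of each $H(X_{\cdot j})$, the level $\hat\nu$, and the charges $\hat h_j$.
2. Compute $\tilde\Sigma$ from (1).
3. Compute the weights (2) at $\nu=\hat\nu$ and the corrected discrepancies (3).
4. Reject $H_0$ if $\hat T_n>0$.

## 3 Theoretical Guarantee for the Proposed Statistic

### 3.1 Finite-sample Validity

Let $\lambda_b=\pi b/(8N)$ for $b=0,\dots,8N$. Partition $[0,\pi]$ into bands $I_b$ by assigning each frequency to a nearest $\lambda_b$. The spectral representation gives $X=\sum_bX^{(b)}$, where the band components $X^{(b)}$ are independent stationary Gaussian vector processes. They are not observed.

Let $F_j$ be the spectral measure of the $j$th series, folded onto $[0,\pi]$. Let $\mu_j=(\mu_{j1}\ge\mu_{j2}\ge\cdots)$ list the masses $F_j(I_b)$, padded with zeros. Define
$$\nu_*=\max_j\tau(\mu_j),\qquad h_j=\sum_{k\le L}\mu_{jk},\qquad \mathcal K_j=h_j+\Big(L\sum_{k>L}\mu_{jk}^2\Big)^{1/2}.$$

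**Proposition 1.** *For each $\delta\in(0,1)$ there are $\kappa\ge1$ and $C$, depending only on $\delta$, such that with probability at least $1-\delta$,*
$$\nu_*/\kappa\le\hat\nu\le\kappa\max_j\mathcal K_j/L\le3\kappa L\nu_*$$
*and*
$$|\tilde\Sigma_{ij}-\Sigma_{ij}|\le C(L\hat\nu+h_i+h_j)\quad\text{for all }i,j.$$

The unknown $h_j$ must be bounded from the data for the selected pair. The danger is that selection favors series whose strong components happen to be concealed. The next proposition limits this effect. Let $\varphi(u)=\min\{q\ge1:q!\ge u\}$, which is of order $\log u/\log\log u$ for large $u$.

**Proposition 2.** *Fix $\kappa\ge1$ and a nonrandom $\nu\ge\nu_*/\kappa$. Let $\mathcal B$ be a set of $r$ bands, $1\le r\le L$. Let $\mathcal E$ be an event with $\mathbb P(\mathcal E\mid X^{(b)},b\notin\mathcal B)\le\epsilon$ almost surely. Then for every $(i,j)\in\mathcal J_0$,*
$$\mathbb E[\pi^\nu_{ij}\mathbf 1_{\mathcal E}]\le e^{Cr\varphi(L/r)}\sqrt\epsilon\ \mathbb E\pi_{ij}^\nu,$$
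*where $C$ depends only on $\kappa$.*

Concealing $r$ bands by a factor $w(L/r)$ has probability at most $\{C/w(L/r)\}^{cr}$. Since $\log w$ grows faster than $\varphi$, this outweighs the cost of selection and yields the main theorem.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is a constant $K(\alpha)$, depending on nothing else, with the following property. If $K\ge K(\alpha)$, then for all $n$, $p$ and $E_0$, and every centered stationary Gaussian process with $\Sigma\succ0$,*
$$\mathbb P\{\hat T_n>d(\Sigma)\}\le\alpha.$$
*Under $H_0$ we have $d(\Sigma)=0$, so Algorithm 1 has size at most $\alpha$.*

The proofs are in Appendices C.1–C.3.

### 3.2 Test Power

Conditions enter only in the analysis of power. The first describes how concentrated the spectra are. It does not restrict the locations of their peaks.

**Condition 1.** For some $\gamma\in(0,1/2]$ and $\rho>0$, every $j$ satisfies
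$$\mu_{jk}\le\frac\rho L\Big(\frac Lk\Big)^{1-\gamma}\quad(k\le L),\qquad\sum_{k>L}\mu_{jk}^2\le\frac{\rho^2}L.$$

**Theorem 2.** *Assume Condition 1 and put $\mu_{\max}=\max_j\mu_{j1}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\hat T_n\ge d(\Sigma)-C\{\rho+\mu_{\max}L^{\gamma/2}\log(s_0+1)\},$$
*where $C$ depends only on $K,\gamma,\delta$. If $\log s_0\le L^{\gamma/2}$, the expression in braces is at most $3\rho$.*

Every process satisfies Condition 1 with $\gamma=1/2$ and
$$\rho^2=\frac{4L}N\max_j\sum_{|t|<N}\operatorname{Cov}(X_{0j},X_{tj})^2;$$
see (7) below. By Wiener's theorem and Proposition 3 below, the test is therefore consistent against every fixed alternative whose spectral measures have no atoms.

The next three conditions are those of Zhai, Zhong and Wu (2026), with $\beta>3/4$ relaxed to $\beta>1/2$. Their nondegeneracy conditions are not needed.

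**Condition 2.** $X_t=\sum_{l\ge0}A_l\epsilon_{t-l}$ with independent standard Gaussian vectors $\epsilon_t$, and $\max_j|(A_l)_{j\cdot}|\le C_0(1\vee l)^{-\beta}$ for some $\beta>1/2$.

**Condition 3.** $|\Sigma|_1\le C_\Sigma$ and $|\Omega|_1\le C_\Omega$.

**Condition 4.** $\max_j|(\Sigma_{S_{0,j}S_{0,j}})^{-1}|_1\le C_A$.

Let $\Delta=\max_{(i,j)\in\mathcal J_0}|\Omega_{ij}|$ be the strength of the largest missing edge.

**Proposition 3.** *Under Conditions 3 and 4, $d(\Sigma)\ge c\min(\Delta,1/s_0)$, where $c>0$ depends only on $C_\Sigma,C_\Omega,C_A$.*

Define
$$\rho_n(\beta)=\begin{cases}(L/n)^{2\beta-1},&1/2<\beta<3/4,\\ \{(L/n)\log(en/L)\}^{1/2},&\beta=3/4,\\ (L/n)^{1/2},&\beta>3/4.\end{cases}$$

**Corollary 3.** *Assume Conditions 2–4, $L\le n$, and $\log s_0\le L^{\gamma/2}$ with $\gamma=\min(2\beta-1,1/2)$. For each $\delta\in(0,1)$, Algorithm 1 rejects with probability at least $1-\delta$ whenever*
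$$\min(\Delta,1/s_0)\ge C\rho_n(\beta).$$
*Here $C$ depends only on $K,\delta,\beta$ and the constants in the conditions.*

The proofs are in Appendices C.4 and C.5.

### 3.3 Minimax Optimality

**Theorem 4.** *Fix $\beta>1/2$ and $\delta\in(0,1)$. Let $C_0$ be large enough in terms of $\beta$, and let $C_\Sigma,C_\Omega,C_A\ge2$. There are $c>0$ and $p_0$, depending only on $\beta$ and $\delta$, such that the following hold for $p\ge p_0$ and $L\le n$.*

1. *Let $s_0\le p/2$. Consider any test with size at most $\alpha$ over the null processes satisfying Conditions 2–4. Its power is at most $\alpha+\delta$ at some process satisfying Conditions 2–4 with $\Delta\ge c\rho_n(\beta)$.*
2. *Let $\beta<3/4$. Consider any confidence set for $\Sigma$ with coverage at least $1-\alpha$ for every centered stationary Gaussian process. At some process satisfying Conditions 2–4, its entrywise diameter is at least $cn^{1-2\beta}L$ with probability at least $1-2\alpha-\delta$.*

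Part 1 matches Corollary 3. Neither ignorance of $\beta$ nor validity under arbitrary memory changes the detection rate. Part 2 shows that this rate cannot be reached by first bounding the whole covariance error. The proof is in Appendix C.6.

### 3.4 Theoretical Extensions

The inequalities in Theorems 1 and 2 use only two properties of the discrepancies. There are at most $p^2$ of them, and each is 1-Lipschitz in the entrywise norm of a principal submatrix of order at most $s_0+1$.

For example, stack two independent series of equal length into a $2p$-dimensional process and take $d_{ij}(G)=|G_{ij}-G_{p+i,p+j}|/2$. This gives a two-sample test of $\Sigma^{(1)}=\Sigma^{(2)}$ that is valid under arbitrary memory. Under Condition 2 it detects an entrywise difference of order $\rho_n(\beta)$.

## 4 Concluding Remark

A Gaussian graphical model can be tested with no restriction on the memory of the process, at the rate available when the memory is known. The result concerns rates. The constant $K(\alpha)$ can be traced through the proofs, but it is large and has not been evaluated here. The test is conservative, and no claim is made about its performance in moderate samples. Optimal power is proved under the degree restrictions of Corollary 3, and direct computation of $d_{ij}$ is exponential in $s_0$.

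The mean is assumed known, as in Zhai, Zhong and Wu (2026). Some assumption of this kind is necessary. Adding a time-constant $N(0,cI-\Sigma)$ vector turns any process into a null process, so no translation-invariant test can be both universally valid and powerful. Two independent runs with a common unknown mean can be handled by taking their difference.

## Appendix A. Miscellaneous Contents

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. For a matrix, $|\cdot|_1$ is the largest absolute column sum, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The squared singular values of $G$ are $a_k(G)$. Constants $c,C>0$ may change between lines and never depend on $n$, $p$ or the process, except through stated parameters.

### A.2 Standard Facts

**(F1)** Let $\zeta$ be a finite or countable standard Gaussian sequence, and suppose $\mathbb P(\zeta\in\mathcal S)\ge1/2$. Then the Euclidean distance from $\zeta$ to $\mathcal S$ exceeds $z$ with probability at most $e^{-z^2/2}$ (Borell, 1975).

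**(F2)** Let $Q=\sum_i\sigma_i\zeta_i^2$ with $\sigma_i\ge0$ and $0<\mathbb EQ<\infty$. Its Laplace transform gives $\mathbb P(Q\le\epsilon\mathbb EQ)\le\sqrt{e\epsilon}$ and $\mathbb Ee^{Q/(4\mathbb EQ)}\le\sqrt2$. Moreover (Laurent and Massart, 2000, Lemma 1),
$$\mathbb P\big(|Q-\mathbb EQ|>\sqrt{2u\operatorname{Var}Q}+2u\max_i\sigma_i\big)\le2e^{-u}.$$

**(F3)** The theorems of Weyl, Mirsky and Eckart–Young (see Bhatia, 1997) give, respectively,
$$a_k(G+G')\le2a_{\lceil k/2\rceil}(G)+2a_{\lceil k/2\rceil}(G'),$$
$$\sum_k\big|a_k(G+G')^{1/2}-a_k(G)^{1/2}\big|\le\|G'\|_*,$$
$$\sum_k\min\{a_k(G),\nu\}=\min_B\{\|G-B\|_F^2+\nu\operatorname{rank}B\}.$$

## Appendix B. Supplemental Theory

In this appendix, $x$ is a scalar centered stationary Gaussian process with spectral measure $F$ on $[0,\pi]$ and ordered band masses $\mu$. The quantities $h$ and $\mathcal K$ are defined as in Section 3.1, and $U=\sum_{k>L}\mu_k^2$. We call the $L$ bands of largest mass *heavy* and the others *light*.

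### B.1 Band Expansion

Write $x_t=\operatorname{Re}\int_{[0,\pi]}e^{\mathrm it\lambda}Z(d\lambda)$, where $\mathbb E|Z(d\lambda)|^2\le2F(d\lambda)$. On $I_b$ we have $N|\lambda-\lambda_b|\le1/5$. Expanding the exponential gives
$$x_t=\operatorname{Re}\sum_be^{\mathrm it\lambda_b}\sum_{q\ge0}\frac{(\mathrm it/N)^q}{q!}Z_{bq},\tag{4}$$
with $Z_{bq}=\int_{I_b}\{N(\lambda-\lambda_b)\}^qZ(d\lambda)$. For any sequence written in the form (4), call $\xi_b=\sum_q|Z_{bq}|^2$ its *energies*. The energies of $x$ are independent, and by (F2),
$$\mathbb E\xi_b\le3F(I_b),\qquad\mathbb P(\xi_b>u)\le2e^{-u/(12F(I_b))}.\tag{5}$$

Represent the process as a linear function of a standard Gaussian sequence $\zeta$. Moving $\zeta$ by a vector of length $z$ adds to $x$ a sequence $y_t=\mathbb E[x_tW]$, where $W$ is Gaussian with variance $z^2$. This sequence has the form (4) with coefficients $\mathbb E[Z_{bq}W]$. Let $z_b^2$ be the variance of the projection of $W$ on the span of $x^{(b)}$. By Cauchy–Schwarz,
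$$\text{the energies of }y\text{ are at most }3F(I_b)z_b^2,\qquad\sum_bz_b^2\le z^2.\tag{6}$$

Let $\Gamma$ and $\Gamma_b$ be the autocovariances of $x$ and $x^{(b)}$. Then $\mathbb E[H(x)H(x)^\top]=H(\Gamma)=\sum_bH(\Gamma_b)$, a sum of positive semidefinite matrices. For $|t|<N$ we have $|\Gamma_b(t)-F(I_b)\cos t\lambda_b|\le F(I_b)/5$. Positivity of the Fejér kernel gives $\|H((\cos t\lambda)_t)\|_F^2\ge1/2$. Hence
$$\|H(\Gamma_b)\|_F\ge\tfrac12F(I_b),\qquad\|H(\Gamma)\|_F^2\ge\tfrac14\sum_k\mu_k^2.\tag{7}$$

**Lemma 1.** *Let $y$ have the form (4), with energies $\xi$.*

*(a) Let $\Phi$ be $\tau$, the map $a\mapsto\sum_{k\le L}w(L/k)a_k$, or $a\mapsto(\sum_ka_k^q)^{1/q}$ with $q\in\{1/2,1,2,4\}$, each applied to the decreasing rearrangement. Then $\Phi(a(y))\le C\Phi(\xi)$.*

*(b) Suppose the energies vanish outside $\mathcal B$. For any sequence $y'$ and any integers $q_b\ge1$,*
$$|R_\nu(y'+y)-R_\nu(y')|\le\sum_{b\in\mathcal B}\Big(2\nu q_b+\frac{4\sqrt{\nu\xi_b}}{q_b!}\Big).$$

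*Proof.* (a) Each $\Phi$ is monotone and homogeneous. For decreasing sequences it satisfies
$$\Phi\big((a_{\lceil k/2\rceil}+a'_{\lceil k/2\rceil})_k\big)\le C\{\Phi(a)+\Phi(a')\}.$$
Writing $\Phi(G)$ for $\Phi(a(G))$, Weyl's inequality therefore gives
$$\Phi(G+G')\le C\{\Phi(G)+\Phi(G')\}.\tag{8}$$
The same inequality holds for sums of nonnegative sequences.

The trajectory matrix of $\sum_bZ_{bq}e^{\mathrm it\lambda_b}$ is $N^{-1}P\operatorname{diag}(Z_{\cdot q})P^*$, where $P=(e^{\mathrm iu\lambda_b})_{u,b}$. This $P$ is a submatrix of the Fourier matrix of order $16N$, so $\|P\|^2\le16N$. The value of $\Phi$ on this trajectory matrix is thus at most $256\,\Phi(\xi)$.

Multiplying a sequence by $t/N$ replaces its trajectory matrix $G$ by $DG-GD$, where $D=\operatorname{diag}(u/N)$. By (8), this multiplies $\Phi$ by at most $C$, as does taking a real part. Iterating (8) over $q$ gives
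$$\Phi(a(y))\le\sum_qC^{q+1}(q!)^{-2}\Phi(\xi)\le C\Phi(\xi).$$

(b) By (F3), a perturbation of rank $r$ changes $R_\nu$ by at most $\nu r$, and any perturbation $G'$ changes it by at most $2\sqrt\nu\|G'\|_*$. In band $b$, the terms with $q<q_b$ form the real part of an exponential times a polynomial of degree below $q_b$. Their trajectory matrix has rank at most $2q_b$.

The matrix $H((e^{\mathrm it\lambda})_t)$ has nuclear norm one. Replacing $D$ by $D-I/2$ shows that multiplication by $t/N$ does not increase the nuclear norm. The remaining terms therefore have nuclear norm at most $\sqrt{\xi_b}\sum_{q\ge q_b}1/q!\le2\sqrt{\xi_b}/q_b!$. ∎

Part (a) and (5) imply
$$\mathbb E\sum_ka_k(x)^q\le C\sum_k\mu_k^q,\qquad q\in\{1/2,1,2,4\}.\tag{9}$$

### B.2 The Clipping Level

**Lemma 2.** *(a) For each $\delta\in(0,1)$ there is $c_\delta>0$ such that $\mathbb P\{\tau(a(x))<c_\delta\tau(\mu)\}\le\delta$.*

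*(b) For $A\ge1$, $\mathbb P\{\tau(a(x))>CA\mathcal K/L\}\le e^{-AL}$.*

*Proof.* (a) Let $y$ be a stationary Gaussian process with spectral measure at most $F$. Then $x$ has the law of an independent sum $x'+y$. Take an independent copy $y'$ of $y$. Jensen's inequality, applied conditionally on $x'$, and (8) give
$$\mathbb P\{\tau(a(x))\le u\}^2\le\mathbb P\{\tau(a(x'+y))\vee\tau(a(x'+y'))\le u\}\le\mathbb P\{\tau(a(y-y'))\le Cu\}.$$
Since $y-y'$ has the law of $\sqrt2y$, it suffices to find $y$ with $\tau(a(y))\ge c\tau(\mu)$ with probability at least $1-\delta^2$. Below, $a_k=a_k(y)$, constants depend on $\delta$, and $\Lambda\ge1$ is chosen in the first case.

*Case 1: $\tau(\mu)>\Lambda\max_{r\le L}(r/L)^2\mu_r$.* Then $U=L\tau(\mu)^2$ and $L\mu_L^2\le U/\Lambda^2$. Let $y$ be the light part of $x$, and put $G=\mathbb E[H(y)H(y)^\top]$. The nonnegative quadratic form $\operatorname{tr}\{GH(y)H(y)^\top\}$ has mean $\|G\|_F^2$ and is at most $\|G\|_F(\sum a_k^2)^{1/2}$. By (F2), (7), (9) and Markov's inequality, with probability at least $1-\delta^2$,
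$$\sum_ka_k^2\ge cU,\qquad\sum_{k\le L}a_k^2\le\Big(L\sum_ka_k^4\Big)^{1/2}\le C(L\mu_L^2U)^{1/2}\le CU/\Lambda.$$
Fix $\Lambda$ so large that these imply $\sum_{k>L}a_k^2\ge cU/2$. This gives the required bound.

*Case 2: $\tau(\mu)\le\Lambda(r/L)^2\mu_r$ for some $r\le L$.* Keep the $r$ bands of largest mass, and scale $F$ down to mass $\mu_r$ on each. Let $y$ have this spectral measure. By (F2) and (9), with probability at least $1-\delta^2$,
$$\sum a_k\ge cr\mu_r,\qquad\sum a_k^2\le Cr\mu_r^2,\qquad\sum\sqrt{a_k}\le Cr\sqrt{\mu_r}.$$
For every $q\ge0$,
$$\sum a_k\le\Big(q\sum a_k^2\Big)^{1/2}+\sqrt{a_{q+1}}\sum\sqrt{a_k}.$$
Take $q=\lfloor c'r\rfloor$ with $c'<1$ small. Then $a_{q+1}\ge c\mu_r$ and $c'r\le q+1\le r$. Hence $\tau(a)\ge c(r/L)^2\mu_r$.

(b) By Lemma 1(a), it suffices to bound $\tau(\xi)$. For any sequence, $\tau(a)$ is at most both $\sum a_k/L$ and $(\sum a_k^2/L)^{1/2}$. Use the first bound on the heavy bands and the second on the light bands. By (5) and (8), $\tau(\xi)\le C\mathcal K/L$ with probability at least $1/2$.

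By (F1) and (6), with probability at least $1-e^{-AL}$,
$$\xi_b\le2\xi_b^0+6F(I_b)z_b^2,\qquad\text{where }\tau(\xi^0)\le C\mathcal K/L,\quad\sum_bz_b^2\le3AL.$$
The $k$th largest of the numbers $F(I_b)z_b^2$ is at most $6AL\mu_{\lceil k/2\rceil}/k$. Since $\mu_k\le\mathcal K/\min(k,L)$, the value of $\tau$ on these numbers is at most $CA\mathcal K/L$. Now apply (8). ∎

### B.3 Accuracy of the Clipped Variance

**Lemma 3.** *Let $A\ge1$ and $\tau(\mu)\le\kappa\nu$. With probability at least $1-4e^{-AL}$,*
$$|R_\nu(x)-\mathbb Ex_0^2|\le C(L\nu+h),$$
*where $C$ depends only on $\kappa$ and $A$.*

*Proof.* Let $y$ be the light part of $x$. Apply Lemma 1(b) to the heavy part, with $q_b=\varphi(\sqrt{\xi_b/\nu})$. Since $\varphi(u)\le2+\log_2(1\vee u)$,
$$|R_\nu(x)-R_\nu(y)|\le C\nu\Big\{L+\sum_{b\text{ heavy}}\log(1+\xi_b/\nu)\Big\}.$$
Independence and (5) give $\mathbb E\prod_{b\text{ heavy}}(1+\xi_b/\nu)\le e^{3h/\nu}$. The sum is therefore at most $AL+3h/\nu$ with probability at least $1-e^{-AL}$.

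Next, $\mu_L\le\kappa\nu$ and $U\le\kappa^2L\nu^2$. By (6) and Lemma 1(a), the linear map $\zeta\mapsto H(y)$ is $C\sqrt\nu$-Lipschitz in the Frobenius norm. So the quadratic form $Q=\|H(y)\|_F^2$ has coefficients at most $C\nu$. Its mean is $\mathbb Ex_0^2-h$.

Let $T_m$ be the covariance matrix of $m$ consecutive values of $y$. Positive semidefiniteness gives $\|T_{2N}\|_F\le2\|T_N\|_F$. By Jensen's inequality and (9),
$$\operatorname{Var}Q\le2N^{-2}\|T_{2N}\|_F^2\le8\|\mathbb E[H(y)H(y)^\top]\|_F^2\le CU.$$
By (F2), $|Q-\mathbb EQ|\le CL\nu$ with probability at least $1-2e^{-AL}$.

Finally,
$$0\le Q-R_\nu(y)\le4J^2,\qquad J^2=\sum_k\big(\sqrt{a_k(y)}-\sqrt\nu/2\big)_+^2.$$
Here $J$ is the Frobenius distance from $H(y)$ to an operator-norm ball, so it is $C\sqrt\nu$-Lipschitz in $\zeta$. Also $\mathbb EJ^2\le4\nu^{-1}\mathbb E\sum a_k(y)^2\le CL\nu$. By (F1), $J^2\le CL\nu$ with probability at least $1-e^{-AL}$. ∎

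### B.4 Probability of Concealment

**Lemma 4.** *Suppose $\mu_r>0$. Let $x^{\mathcal B}$ be the component of $x$ in its $r$ bands of largest mass. For every fixed sequence $x'$ and every $\epsilon>0$,*
$$\mathbb P\Big\{\sum_{k\le r}a_k(x'+x^{\mathcal B})\le\epsilon r\mu_r\Big\}\le(C\epsilon)^{cr},$$
*with absolute constants $c,C$.*

*Proof.* Regress each $x^{(b)}$ on its value at time zero, which has variance $F(I_b)\ge\mu_r$. This shows that $x^{\mathcal B}$ has the law of
$$y(\zeta)=\sqrt{\mu_r}\sum_{b\in\mathcal B}\zeta_b\Gamma_b/F(I_b),\qquad\zeta\sim N(0,I_r),$$
plus an independent Gaussian sequence. By (6), the energies of $y(\zeta)$ are at most $3\mu_r\zeta_b^2$. Lemma 1(a) gives
$$\|H(y(\zeta))\|_F^2\le C\mu_r|\zeta|^2,\qquad\|H(y(\zeta))\|_*\le C\sqrt{r\mu_r}\,|\zeta|.$$
By (7), the quadratic form $\zeta\mapsto\|H(y(\zeta))\|_F^2$ has trace at least $r\mu_r/4$. It is therefore at least $\mu_r|\zeta|^2/8$ on a subspace $\mathcal V$ of dimension $r'\ge cr$.

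The expression $\|G\|_{(r)}=(\sum_{k\le r}a_k(G))^{1/2}$ is a norm, and
$$\|G\|_F^2\le\|G\|_{(r)}^2+r^{-1/2}\|G\|_{(r)}\|G\|_*.$$
Hence $\|H(y(\zeta))\|_{(r)}\ge c\sqrt{\mu_r}|\zeta|$ on $\mathcal V$.

Condition on everything except the projection of $\zeta$ on $\mathcal V$. By the triangle inequality, the event confines this projection to a set of diameter at most $C\sqrt{\epsilon r}$. A ball of radius $R$ in dimension $r'$ has Gaussian measure at most $(eR^2/r')^{r'/2}$, by its volume. This proves the bound when $C\epsilon\le1$, and otherwise the bound is trivial. ∎

## Appendix C. Proof for Section 3

The spectral measure of $(X_{\cdot i}\pm X_{\cdot j})/2$ is at most $(F_i+F_j)/2$. By (8), these series satisfy
$$\tau(\mu)\le C\nu_*,\qquad h\le(h_i+h_j)/2.\tag{10}$$
Also, directly from its definition,
$$|d_{ij}(G)-d_{ij}(G')|\le\max_{u,v\in V_{ij}}|G_{uv}-G'_{uv}|.\tag{11}$$

### C.1 Proof of Proposition 1

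Apply Lemma 2(a) to one coordinate attaining $\nu_*$, and Lemma 2(b) to all coordinates. For a suitable $\kappa=\kappa(\delta)$, the first two bounds on $\hat\nu$ hold with probability at least $1-\delta/2$. The third follows from
$$\mathcal K_j\le\tau(\mu_j)\Big\{\sum_k(L/k)^2+L\Big\}\le3L^2\nu_*.$$

Let $\mathcal N$ be the nonrandom set of powers of two in $[\nu_*/\kappa,3\kappa L\nu_*]$. Then
$$|\mathcal N|\le C_\delta\log(eL).\tag{12}$$
By (10), Lemma 3 applies to every series $(X_{\cdot i}\pm X_{\cdot j})/2$ at every $\nu\in\mathcal N$. The total failure probability is at most $8p^2|\mathcal N|e^{-AL}$, which is below $\delta/2$ for large $A=A(\delta)$. The variances of the two series differ by $\Sigma_{ij}$, so the result follows. ∎

### C.2 Proof of Proposition 2

Condition on the bands outside $\mathcal B$. Write $\sum_{b\in\mathcal B}X^{(b)}$ as a linear function of a standard Gaussian sequence $\zeta$, and move $\zeta$ by a vector of length $z$.

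Consider any series $(X_{\cdot u}\pm X_{\cdot v})/2$. By (10), its $k$th largest mass within $\mathcal B$ is at most $C\nu(L/k)^2$. Apply Lemma 1(b) and (6), taking $q_b=\varphi(L/k)$ in that band. The value of $R_\nu$ changes by at most
$$2\nu\sum_{k\le r}\varphi(L/k)+C\nu\sum_{b\in\mathcal B}z_b\le C\nu\{r\varphi(L/r)+\sqrt r\,z\}.$$
Here we used $\varphi(L/k)\le\varphi(L/r)+\varphi(r/k)$ and $\sum_{k\le r}\varphi(r/k)\le4r$.

This bound is deterministic and holds for all $u,v$ at once. By (2) and (11), $g(\zeta)=\log\pi_{ij}^\nu$ satisfies
$$|g(\zeta)-g(\zeta')|\le C\{r\varphi(L/r)+\sqrt r\,|\zeta-\zeta'|\}.$$
Let $m$ be a median of $g$. Applying (F1) to $\{g\le m\}$ gives $\mathbb E_\zeta e^{2g}\le e^{2m+Cr\varphi(L/r)}$. On the other hand, $\mathbb E_\zeta e^g\ge e^m/2$. By Cauchy–Schwarz,
$$\mathbb E_\zeta[e^g\mathbf 1_{\mathcal E}]\le(\epsilon\,\mathbb E_\zeta e^{2g})^{1/2}\le e^{Cr\varphi(L/r)}\sqrt\epsilon\,\mathbb E_\zeta e^g.$$
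Integrating over the remaining bands proves the claim. ∎

### C.3 Proof of Theorem 1

We first record two numerical facts. Both $\varphi(u)$ and $\log\log u$ are $o(\log w(u))$. So for any $C,c,\epsilon>0$ there is $K_1\ge1$ such that
$$\Big\{\frac{Ce^{C\varphi(u)}\log^2(eu)}{K_1w(u)}\Big\}^c\le\frac\epsilon{\log(eu)}\qquad\text{for all }u\ge1.\tag{13}$$
Also $\log(eL)\le r\log(eL/r)$ for $1\le r\le L$. Thus for $\epsilon\le1/2$,
$$\sum_{r\le L}\Big\{\frac\epsilon{\log(eL/r)}\Big\}^r\le\frac{\sum_rr\epsilon^r}{\log(eL)}\le\frac{4\epsilon}{\log(eL)}.\tag{14}$$

Let $\mathcal G$ be the event in Proposition 1 with $\delta=\alpha/2$, and let $\mathcal N$ be as in its proof. Fix $(i,j)\in\mathcal J_0$. Choose $v\in V_{ij}$ with the largest $h_v$, and define
$$\mathcal E_{ij}=\{h_v>K_1\hat h_v\}.$$
Since $\sum_{k\le L}k^{-1}\log^{-2}(eL/k)\le C$, there is $r\le L$ with
$$h_v\le Cr\mu_{vr}\log^2(eL/r).$$
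Both $v$ and $r$ are nonrandom. Let $\mathcal B$ consist of the $r$ bands of largest $F_v$-mass.

We have $\hat h_v\ge w(L/r)\sum_{k\le r}a_k(X_{\cdot v})$. Lemma 4 therefore gives
$$\mathbb P(\mathcal E_{ij}\mid X^{(b)},b\notin\mathcal B)\le\Big\{\frac{C\log^2(eL/r)}{K_1w(L/r)}\Big\}^{cr}.$$
Apply Proposition 2, then (13) and (14). For $K_1$ depending only on $\alpha$ and $\epsilon$, and every $\nu\in\mathcal N$,
$$\mathbb E[\pi^\nu_{ij}\mathbf 1_{\mathcal E_{ij}}]\le\frac{4\epsilon}{\log(eL)}\mathbb E\pi^\nu_{ij}.$$
The weights sum to one, so summing over pairs introduces no factor depending on $p$. By (12),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\mathcal J_0}\pi_{ij}^{\hat\nu}\mathbf 1_{\mathcal E_{ij}}\Big]\le\sum_{\nu\in\mathcal N}\sum_{\mathcal J_0}\mathbb E[\pi_{ij}^\nu\mathbf 1_{\mathcal E_{ij}}]\le C_\alpha\epsilon.\tag{15}$$
Choose $\epsilon$ so that the right side is at most $\alpha/4$. By Markov's inequality, with probability at least $1-\alpha$, the event $\mathcal G$ holds and the pairs for which $\mathcal E_{ij}$ occurs have total weight below $1/2$.

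For every other pair, Proposition 1 and (11) give
$$d_{ij}(\tilde\Sigma)\le d_{ij}(\Sigma)+C\Big(L\hat\nu+2K_1\max_{v\in V_{ij}}\hat h_v\Big).$$
With $K(\alpha)=2CK_1$, these pairs satisfy $\hat D_{ij}\le d(\Sigma)$. Hence $\hat T_n\le d(\Sigma)$.

Under $H_0$, the vector $u=\Omega e_j/|\Omega e_j|_1$ is supported on $S_{0,j}$, and $(\Sigma u)_k=0$ for $k\ne j$. Thus $d(\Sigma)=0$. ∎

### C.4 Proof of Theorem 2

Condition 1 gives $\mathcal K_j\le(1+1/\gamma)\rho$. Apply Proposition 1 with $\delta/2$, and use the corresponding $\mathcal G$ and $\mathcal N$. On $\mathcal G$,
$$L\hat\nu+|\tilde\Sigma-\Sigma|_\infty\le C\rho.$$
The pairs with $d_{ij}(\tilde\Sigma)<d(\tilde\Sigma)-(2L+2)\hat\nu$ have total weight at most $p^2e^{-2L-2}<1/4$. So pairs of total weight above $3/4$ satisfy $d_{ij}(\tilde\Sigma)\ge d(\Sigma)-C\rho$. It remains to bound the charges under the selection weights.

For $r\le L$ put
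$$k_r=\frac r{K_1w(L/r)},\qquad v_r=\frac\rho L\Big(\frac L{k_r}\Big)^{1-\gamma},\qquad u_r=v_r+\frac{24\mu_{\max}\log(s_0+1)}r.$$
We use $e^{-1/(24y)}\le C\min(1,y)^4$. Since $\gamma\le1/2$ and $k_r\le L$, Condition 1 gives, for every coordinate $v$,
$$\sum_be^{-v_r/(24F_v(I_b))}\le C\sum_{k\le L}\min\{1,(k_r/k)^2\}+CL(k_r/L)^{2-2\gamma}\le Ck_r.$$

Let $\mathcal E_{v,r}$ be the event that at least $r$ energies of $X_{\cdot v}$ exceed $u_r$. It is the union, over sets $\mathcal B$ of $r$ bands, of the events that all energies in $\mathcal B$ exceed $u_r$. Apply (5) and Proposition 2 to each of these events. For $\nu\in\mathcal N$,
$$\frac{\mathbb E[\pi_{ij}^\nu\mathbf 1_{\mathcal E_{v,r}}]}{\mathbb E\pi_{ij}^\nu}
\le\frac{e^{Cr\varphi(L/r)}}{r!}\Big(\sqrt2\sum_be^{-u_r/(24F_v(I_b))}\Big)^r
\le\frac1{s_0+1}\Big\{\frac{Ce^{C\varphi(L/r)}}{K_1w(L/r)}\Big\}^r.$$

Sum over $v\in V_{ij}$ and $r\le L$, using (13) and (14), and argue as in (15). Take $K_1$ large in terms of $\delta$. Then with probability at least $1-\delta$, the event $\mathcal G$ holds and the pairs for which some such $\mathcal E_{v,r}$ occurs have total weight at most $1/4$.

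For the other pairs and every $v\in V_{ij}$, Lemma 1(a) gives
$$\hat h_v\le C\sum_{r\le L}w(L/r)u_r
\le\frac{C\rho}L\sum_{r\le L}w(L/r)^2\Big(\frac Lr\Big)^{1-\gamma}+C\mu_{\max}w(L)\log(eL)\log(s_0+1).$$
Since $w(u)^2\log(eu)\le C_\gamma u^{\gamma/2}$, this is at most $C\{\rho+\mu_{\max}L^{\gamma/2}\log(s_0+1)\}$.

Pairs of total weight at least $1/2$ satisfy both this bound and the lower bound on $d_{ij}(\tilde\Sigma)$. This proves the inequality for $\hat T_n$. The last assertion follows from $\mu_{\max}\le\rho L^{-\gamma}$. ∎

### C.5 Proof of Proposition 3 and Corollary 3

We may assume $C_As_0d(\Sigma)\le1/2$. Fix $(i,j)\in\mathcal J_0$ and write $S=S_{0,j}$. Let $\omega_j$ be the column of $\Sigma_{SS}^{-1}$ indexed by $j$, extended by zeros.

Let $u$ attain $d_{ij}(\Sigma)$. Put $\theta=(\Sigma u)_j$, and let $z$ be $(\Sigma u)_S$ with its $j$th entry replaced by zero. Then
$$u_S=\theta(\omega_j)_S+\Sigma_{SS}^{-1}z,\qquad|z|_\infty\le d(\Sigma).$$
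The second term has $\ell_1$-norm at most $1/2$, so $|\theta|\ge1/(2C_A)$. From $(\Sigma u)_i=\theta(\Sigma\omega_j)_i+\Sigma_{iS}\Sigma_{SS}^{-1}z$ we obtain
$$|(\Sigma\omega_j)_i|\le2C_A(1+C_AC_\Sigma)\,d(\Sigma).$$
This holds for every $i\notin S$, and $\Sigma\omega_j-e_j$ vanishes on $S$. The identity $\omega_j-\Omega e_j=\Omega(\Sigma\omega_j-e_j)$ now gives $\Delta\le Cd(\Sigma)$. This proves Proposition 3.

For the corollary we may assume $\beta<1$, since Condition 2 weakens as $\beta$ decreases. Split the moving average at lag $m$. The later lags contribute variance at most $Cm^{1-2\beta}$. The earlier lags contribute spectral density at most $Cm^{2-2\beta}$. Hence
$$\mu_{jk}\le C\big(m^{1-2\beta}/k+m^{2-2\beta}/n\big).$$
Taking $m=\lceil n/k\rceil$ gives $\mu_{jk}\le Cn^{1-2\beta}k^{2\beta-2}$ for $k\le8N+1$.

Summing squares shows that $L\sum_{k>L}\mu_{jk}^2\le C\rho_n(\beta)^2$ in all three regimes. For $\beta\ge3/4$ the same bound gives $\mu_{jk}\le C(nk)^{-1/2}$. So Condition 1 holds with $\rho=C\rho_n(\beta)$ and $\gamma=\min(2\beta-1,1/2)$. Theorem 2 and Proposition 3 complete the proof. ∎

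### C.6 Proof of Theorem 4

Put $\eta=1-\beta$ if $\beta\le3/4$, and $\eta=0$ otherwise. Under $P$, let the coordinates be independent ARFIMA$(0,\eta,0)$ processes with unit variance. Their spectral density is $f\asymp|\lambda|^{-2\eta}$. This is a null process satisfying Conditions 2–4.

Since $s_0\le p/2$, a greedy choice gives $M\ge p/4$ disjoint pairs in $\mathcal J_0$. For part 2, any $M\ge p/4$ disjoint pairs will do. Under $Q_k$, add the same independent stationary Gaussian series $Y$ to both members of the $k$th pair. Let $\mathsf D=\mathrm{KL}(Q_1\|P)$ for the observed data, and let $\bar Q=M^{-1}\sum_kQ_k$.

*Mixture bound.* The likelihood ratios $\Lambda_k=dQ_k/dP$ are i.i.d. under $P$. Truncate them by setting $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le\sqrt M\}$. Then
$$\|P-\bar Q\|_{\rm TV}\le\mathbb E_P\Big|\frac1M\sum_k\Lambda_k'-1\Big|\le M^{-1/4}+Q_1(\Lambda_1>\sqrt M).$$
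Because $\mathbb E_{Q_1}(\log\Lambda_1)_+\le\mathsf D+1$, the last probability is at most $2(\mathsf D+1)/\log M$. The total variation distance is therefore at most $\delta$ if $p\ge p_0$ and $\mathsf D\le c_\delta L$.

*Divergence bound.* Let $T_g$ be the $n\times n$ Toeplitz matrix with symbol $g$, and let $W$ be the covariance matrix of $Y$ on the window. Only the normalized sum of the pair changes under $Q_1$, from covariance $T_f$ to $T_f+2W$. Hence
$$\mathsf D\le\min\big\{\operatorname{tr}(T_f^{-1}W),\ \operatorname{tr}\big((T_f^{-1}W)^2\big)\big\}.$$
The matrix symbol $\left(\begin{smallmatrix}f&g\\g&g^2/f\end{smallmatrix}\right)$ is positive semidefinite. Taking a Schur complement gives $T_gT_f^{-1}T_g\preceq T_{g^2/f}$, and in particular $T_f^{-1}\preceq T_{1/f}$.

Let $e_\lambda=(e^{\mathrm it\lambda})_t$. The Fejér kernel is at most $C\min\{n,1/(n\lambda^2)\}$, and $2\eta<1$. Therefore
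$$e_\lambda^*T_f^{-1}e_\lambda\le e_\lambda^*T_{1/f}e_\lambda\le Cn(|\lambda|+1/n)^{2\eta}.\tag{16}$$
If $Y$ has spectral density $g$, it follows that
$$\mathsf D\le\operatorname{tr}(T_f^{-1}T_{g^2/f})\le Cn\int_{-\pi}^\pi(|\lambda|+1/n)^{4\eta}g(\lambda)^2\,d\lambda.\tag{17}$$

*Part 1.* Put $m=n/L$, $J=\int_{-\pi}^\pi(|\lambda|+1/m)^{-4\eta}d\lambda$, and $\vartheta=c_1(mJ)^{-1/2}$. With $\mathsf B$ the backshift operator and $\epsilon'$ standard Gaussian white noise, take
$$Y=\sqrt\vartheta\,(1-e^{-1/m}\mathsf B)^{-2\eta}\epsilon'.$$
Its spectral density is $g\asymp\vartheta(|\lambda|+1/m)^{-4\eta}$. By (17), $\mathsf D\le Cn\vartheta^2J=Cc_1^2L$. Its variance is of order
$$\vartheta J=c_1\sqrt{J/m}\asymp c_1\rho_n(\beta).$$

We check that $Q_k$ satisfies the conditions. Since $J\ge cm^{4\eta-1}$, we have $\vartheta m^{2\eta}\le Cc_1$. For $\eta>0$, the coefficient of $Y$ at lag $l$ is therefore at most
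$$C\sqrt\vartheta\,(1\vee l)^{2\eta-1}e^{-l/m}\le C\sqrt{c_1}\,(1\vee l)^{-\beta}.$$
For $\eta=0$, $Y$ is white noise. So Condition 2 holds.

If the $k$th pair is $(i,j)$, the covariance under $Q_k$ is $I+\operatorname{Var}(Y_0)(e_i+e_j)(e_i+e_j)^\top$. For small $c_1$ it satisfies Conditions 3 and 4, with $\Delta\ge c\rho_n(\beta)$. The mixture bound shows that the average power over the $Q_k$ is at most $\alpha+\delta$.

*Part 2.* Let $Y$ be constant in time, with variance $\sigma^2=c_1n^{1-2\beta}L$. By (16) at $\lambda=0$, $\mathsf D\le C\sigma^2n^{1-2\eta}=Cc_1L$, so the mixture bound applies for small $c_1$.

Under each $Q_k$, with probability at least $1-\alpha$, the confidence set contains a matrix at entrywise distance $\sigma^2$ from $I$. Under $P$ this event has probability at least $1-\alpha-\delta$. Under $P$ the set also contains $I$ with probability at least $1-\alpha$. Its diameter is therefore at least $\sigma^2$ with probability at least $1-2\alpha-\delta$. ∎
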